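# SYMMETRY AND GAUSSIAN FLUCTUATIONS OF THE FREE ENERGY IN SPIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

Suppose that a Gaussian Hamiltonian of finite rank is invariant in law under a compact group which is transitive on configurations and has no nontrivial representation of small dimension. We show that its free energy is then close to a Gaussian variable, on the scale of the standard deviation of the Hamiltonian and uniformly in the temperature. For mean-field spin glasses with Gaussian disorder and finitely valued or spherical spins, convex or not, it follows that every limit point of the fluctuations of order $N^{1/2}$ is a maximum of Gaussian variables indexed by the coexisting phases. In particular, multi-species Ising models satisfy the central limit theorem at each temperature, including zero, for almost every external field. The central limit theorem fails for mixed $p$-spin models with an odd term, no deterministic field and a strong ferromagnetic interaction.

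**1. Introduction.** Let $\Sigma_N$ be a space of configurations of $N$ spins, $\mu_N$ a finite measure on it, and $H_N$ a centered Gaussian field on $\Sigma_N$ with variance of order $N$. With all deterministic terms absorbed in $\mu_N$, the free energy at inverse temperature $\beta$ is

$$F_N=\frac1\beta\log\int_{\Sigma_N}e^{\beta H_N(\sigma)}\,\mu_N(d\sigma).\tag{1}$$

The standard example is the mixed $p$-spin model, where $\Sigma_N=\{-1,1\}^N$ and the covariance of $H_N$ is $N\xi(R)$, with $R$ the overlap. The Sherrington–Kirkpatrick (SK) model corresponds to a quadratic $\xi$. By Gaussian concentration, $F_N-\mathbf EF_N$ is at most of order $N^{1/2}$. We study its law on this scale.

At high temperature, Comets and Neveu [11] treated the SK model without field by running the disorder along a Brownian path. Guerra and Toninelli [17] proved a central limit theorem (CLT) in the presence of a field. Tindel [27] adapted the Brownian method to that case and to the perceptron, with the aim of reaching more complex systems. These proofs rest on the concentration of the overlap, which fails at low temperature.

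Chen, Dey and Panchenko [7] obtained the CLT at all temperatures for even mixtures with a field. Related results cover ground states [8], the sphere [9] and even mixtures with a ferromagnetic term [14]. They go through disorder chaos, and thus through the Parisi formula and interpolation bounds that need a convex $\xi$. For nonconvex multi-species Ising models the limit of $F_N/N$ was identified only recently [4, 6]. To our knowledge, their fluctuations had been determined only at high temperature [10, 15].

We show that the Gaussian behavior follows from symmetry alone. Assume that a compact group acts transitively on $\Sigma_N$, preserves $\mu_N$ and the law of $H_N$, and has no nontrivial representation of dimension less than $D$. If $H_N$ has finite rank, Theorem 2.1 gives, in the quadratic Wasserstein distance and for every $\beta$,

$$W_2\big(F_N-\mathbf EF_N,\ \mathcal N(0,\operatorname{Var}F_N)\big)\le \frac{6\,(\operatorname{Var}H_N(\sigma))^{1/2}}{(\log D)^{1/6}}.\tag{2}$$

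Nothing else is assumed on the covariance, and the bound also holds for $\max_\sigma H_N(\sigma)$.

In a mean-field model the symmetry group has many orbits, labeled by an order parameter $m$ such as the magnetization. We assume that $m$ is finite dimensional, as it is for finitely valued spins and for products of spheres. We prove that the centered free energies of the orbits, divided by $N^{1/2}$, form a tight field with Gaussian limit points $X$, jointly in $m$ and in the time of the Brownian path. Every limit point of $N^{-1/2}(F_N-\mathbf EF_N)$ is then, up to centering,

$$\max_m\big(X(m)-I(m)\big),\tag{3}$$

where $I(m)$ is the deficit of mean free energy at $m$, in units of $N^{1/2}$ (Theorem 3.1). This law is Gaussian when $m$ concentrates (Theorem 3.2). On this scale, therefore, only a first-order transition can destroy the CLT, whatever the pattern of replica symmetry breaking. Corollaries 3.3 and 3.5 show that both cases occur. For mean-field models whose disorder sits only on the sites, the selection among phases by Gaussian variables is known; see [18].

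Our results have two further limits. We center at the mean and do not identify the limiting variance, so the CLT is normalized by the standard deviation. Also, we learn nothing when $\operatorname{Var}F_N=o(N)$, as in the SK model without field, for which we refer to [1, 24].

As in [11, 27], the last step of the proof is to show that a quadratic variation is almost deterministic. Two known ideas replace the overlap estimate. The first is due to Aronow and Lopatto [1]: given a sampled configuration, the disorder has a uniformly log-concave law, and a transitive symmetry removes the conditioning. Boursier and Mourrat [4] applied this on slices of fixed magnetization. The second is the use of multiplicities to bound singular values, as in Gowers' work on quasirandom groups [16]. The new step, Proposition 2.8, combines them in an induction which shows that each Wiener chaos of the free energy has small contractions. The passage from contractions to normality follows [5, 22, 23], and the analysis of a chaos through its top singular vectors is in the spirit of [12].

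Section 2 deals with a single orbit and proves (2). In Section 3 we state the mean-field results, prove them and turn to examples. The letter $\kappa$ denotes finite positive constants independent of $N$, not necessarily the same at each occurrence.

**2. The transitive case.**

2.1. *Statement of the results.* Let $G$ be a compact group with Haar probability $dg$, acting continuously on $\mathbb R^n$ by orthogonal maps. For $D\ge2$, call $G$ *$D$-quasirandom* if all its continuous real representations of dimension less than $D$ are trivial. For $k\ge7$, the alternating group on $k$ letters (see [19]) and $SO(k)$ are $(k-1)$-quasirandom. A product of $D$-quasirandom groups is $D$-quasirandom.

Let $J$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$. For $v\in\mathbb R^n$, set

$$F_v(x)=\log\int_G e^{\langle x,gv\rangle}\,dg,\qquad \bar F_v=F_v(J)-\mathbf EF_v(J).$$

This is the free energy of the Hamiltonian $\langle J,\cdot\rangle$ on the orbit of $v$. The function $F_v$ is smooth, convex, $G$-invariant and $|v|$-Lipschitz. The temperature is included in $v$.

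THEOREM 2.1. *Let $G$ be $D$-quasirandom. Let $S=\sum_jc_j\bar F_{v_j}$ be a finite sum with $\sum_j|c_j||v_j|\le1$. Then*

$$W_2\big(S,\mathcal N(0,\operatorname{Var}S)\big)\le 6(\log D)^{-1/6}.$$

Different orbits will be compared through the next statement, which holds for every compact group. We write $\Pi v=\int_G gv\,dg$.

PROPOSITION 2.2. *For all $v,w\in\mathbb R^n$ and $\lambda\in\mathbb R$,*

$$\mathbf E\,e^{\lambda(\bar F_v-\bar F_w)}\le e^{\lambda^2|v-w|^2/2},\tag{4}$$

$$\operatorname{Var}(\bar F_v-\bar F_w)\ge|\Pi(v-w)|^2.\tag{5}$$

As $\beta\to\infty$, $\beta^{-1}F_{\beta v}(x)$ tends to $\max_g\langle x,gv\rangle$ and stays bounded by $|x||v|$. By dominated convergence, both statements hold for these maxima as well.

REMARK 2.3. Quasirandomness cannot be dropped, even for irreducible actions in high dimension. The group generated by $O(k)\times O(k)$ and the exchange of the two factors gives $\max(|x|,|y|)$ on $\mathbb R^{2k}$, whose fluctuations converge to those of a maximum of two independent Gaussian variables. Also, the maximum of the coordinates of $J$ has Gumbel fluctuations of order $(\log n)^{-1/2}$, so the exponent $1/6$ cannot be raised beyond $1/2$.

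2.2. *The disorder seen from a configuration.* Fix $v$, and let $g$ be a random element of $G$ with conditional law $\exp(\langle J,gv\rangle-F_v(J))\,dg$ given $J$. Thus $gv$ is a sample from the Gibbs measure, and $\nabla F_v(J)=\mathbf E[gv\mid J]$. The following lemma is the observation of [1] in our setting.

LEMMA 2.4. *The element $g$ has law $dg$, and $g^{-1}J$ has law*

$$\nu_v(dy)=e^{\langle y,v\rangle-F_v(y)}\gamma(dy).$$

*For every polynomial $\varphi$ and every $u\in\mathbb R^n$,*

$$\operatorname{Var}_{\nu_v}(\varphi)\le\int|\nabla\varphi|^2d\nu_v,\qquad \int e^{\langle y,u\rangle}\nu_v(dy)\le\exp\Big(\int\langle y,u\rangle\,\nu_v(dy)+\frac{|u|^2}2\Big).\tag{6}$$

PROOF. The law of $(g,J)$ is $\exp(\langle x,gv\rangle-F_v(x))\,dg\,\gamma(dx)$. Since $\gamma$ and $F_v$ are invariant, the substitution $x=gy$ turns it into $dg\,\nu_v(dy)$. As $F_v$ is convex, the Lebesgue density of $\nu_v$ is $e^{-V}$ with $\nabla^2V\ge\mathrm{Id}$. Such a measure satisfies the Poincaré inequality and the Laplace transform bound in (6); see [3], Chapters 4 and 5. □

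PROOF OF PROPOSITION 2.2. Put $u=v-w$ and $v_\theta=w+\theta u$. With $g$ sampled as above for the vector $v_\theta$,

$$\partial_\theta F_{v_\theta}(J)=\mathbf E[\langle g^{-1}J,u\rangle\mid J].$$

By (6) and the conditional Jensen inequality, $\mathbf E\exp(\lambda\,\partial_\theta\bar F_{v_\theta})\le e^{\lambda^2|u|^2/2}$. Jensen's inequality in $\theta\in[0,1]$ gives (4).

Next, $\mathbf E\nabla F_v(J)=\Pi v$, because $g$ has law $dg$. So the projection of $\bar F_v-\bar F_w$ on linear functions of $J$ is $\langle J,\Pi(v-w)\rangle$, which proves (5). □

From now on $\|\cdot\|$, applied to a matrix, is the operator norm.

LEMMA 2.5. *If $Y$ is a $G$-invariant polynomial, then*

$$\operatorname{Var}\langle\nabla F_v(J),\nabla Y(J)\rangle\le|v|^2\,\mathbf E\|\nabla^2Y(J)\|^2 .$$

PROOF. Invariance gives $\nabla Y(gy)=g\nabla Y(y)$. Hence, with $\varphi=\langle v,\nabla Y\rangle$,

$$\langle\nabla F_v(J),\nabla Y(J)\rangle=\mathbf E[\varphi(g^{-1}J)\mid J].$$

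By (6), the variance of this variable is at most $|v|^2\,\mathbf E\|\nabla^2Y(g^{-1}J)\|^2$. Finally, $\|\nabla^2Y\|$ is an invariant function, so $g^{-1}J$ may be replaced by $J$. □

2.3. *Contractions of the free energy.* We recall some facts on Wiener chaos from [21], Chapter 2. Tensors over $\mathbb R^n$ carry their Euclidean norm $|\cdot|$. For a tensor $f$ of order $k$, let $Q_k(f)$ be the $k$th multiple integral of its symmetrization, divided by $(k!)^{1/2}$. This is a polynomial in $J$. Different orders are orthogonal, and $\mathbf EQ_k(f)^2\le|f|^2$, with equality for symmetric $f$.

Let $f$ and $h$ be symmetric, of orders $a$ and $b$. Write $f_i$ for $f$ with its first index fixed to $i$, and $f\otimes_rh$ for the contraction of $r$ pairs of indices. Then

$$\partial_iQ_a(f)=a^{1/2}Q_{a-1}(f_i),\qquad Q_a(f)Q_b(h)=\sum_{r=0}^{a\wedge b}c_r(a,b)\,Q_{a+b-2r}(f\otimes_rh),\tag{7}$$

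where the coefficients do not depend on $n$ and $c_0(a,b)=\binom{a+b}a^{1/2}\ge1$. By hypercontractivity, a polynomial $P$ of degree at most $k$ satisfies $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$. Minkowski's inequality extends this to vector-valued $P$. Taking $n=1$ in (7), we obtain

$$\sum_rc_r(a,b)^2\le3^{a+b}.\tag{8}$$

For $1\le r\le a-1$, let $\delta_r(f)$ be the supremum of $\langle f,h_1\otimes h_2\rangle$ over unit tensors $h_1,h_2$ of orders $r$ and $a-r$. It is the operator norm of $f$ written as an $n^r\times n^{a-r}$ matrix. Hence

$$\delta_r(f)=\delta_{a-r}(f)\le|f|,\qquad|f\otimes_rh|\le\delta_r(f)\,|h|.\tag{9}$$

Set $\delta(f)=\max_r\delta_r(f)$, with $\delta(f)=0$ if $a=1$. This is a seminorm.

LEMMA 2.6. *If $f$ is symmetric of order $a\ge1$ and $|f|\le1$, then*

$$\big(\mathbf E\|\nabla^2Q_a(f)\|^4\big)^{1/2}\le a^2\,3^{a-2}\,\delta(f).$$

PROOF. We may assume $a\ge2$. Let $A=\nabla^2Q_a(f)$. By (7),

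$$(A^2)_{ij}=a(a-1)\sum_{r=0}^{a-2}c_r(a-2,a-2)\,Q_{2a-4-2r}(f_i\otimes_{r+1}f_j).$$

Moreover, $\sum_{i,j}|f_i\otimes_{r+1}f_j|^2=|f\otimes_{r+1}f|^2\le\delta(f)^2$ by (9). Orthogonality and (8) give

$$\mathbf E\|A\|^4\le\sum_{i,j}\mathbf E\big[((A^2)_{ij})^2\big]\le a^4\,3^{2a-4}\,\delta(f)^2.\qquad\square$$

Fix $v\ne0$ and expand

$$\Phi:=\bar F_v/|v|=\sum_{k\ge1}Q_k(x_k),$$

with $x_k$ symmetric. Since $|\nabla\Phi|\le1$, we have $\sum_kk|x_k|^2\le1$. By uniqueness of the expansion, each $x_k$ is $G$-invariant.

LEMMA 2.7. *Let $f$ and $h$ be symmetric unit tensors of orders $a,b\ge1$, and let $k=a+b$. If $f$ is $G$-invariant, then*

$$|\langle x_k,f\otimes h\rangle|\le3^{k/2}\,\delta(f)^{1/2}.$$

PROOF. Put $Y=Q_a(f)$, $Z=Q_b(h)$ and $\delta=\delta(f)\le1$. The polynomial $Y$ is invariant, and $Z$ has mean $0$ and variance $1$. Lemmas 2.5 and 2.6 and the Cauchy–Schwarz inequality yield

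$$\big|\mathbf E[Z\langle\nabla\Phi,\nabla Y\rangle]\big|\le a\,3^{(a-2)/2}\delta^{1/2}.\tag{10}$$

On the other hand, by (7),

$$Z\,\partial_iY=a^{1/2}c_0(a-1,b)\,Q_{k-1}(f_i\otimes h)+\mathcal R_i,$$

where

$$\mathcal R_i=a^{1/2}\sum_{1\le r\le(a-1)\wedge b}c_r(a-1,b)\,Q_{k-1-2r}(f_i\otimes_rh).$$

For these values of $r$, (9) gives $\sum_i|f_i\otimes_rh|^2=|f\otimes_rh|^2\le\delta^2$. By (8), $\mathbf E|\mathcal R|^2\le a\,3^{k-1}\delta^2$. The component of $\partial_i\Phi$ in the chaos of order $k-1$ is $k^{1/2}Q_{k-1}((x_k)_i)$. Therefore

$$\mathbf E[Z\langle\nabla\Phi,\nabla Y\rangle]=(ak)^{1/2}c_0(a-1,b)\,\langle x_k,f\otimes h\rangle+\mathbf E\langle\nabla\Phi,\mathcal R\rangle.$$

The factor in front of $\langle x_k,f\otimes h\rangle$ is at least $a$, and $|\nabla\Phi|\le1$. With (10), this gives

$$|\langle x_k,f\otimes h\rangle|\le3^{(a-2)/2}\delta^{1/2}+3^{(k-1)/2}\delta\le(3^{-3/2}+3^{-1/2})\,3^{k/2}\delta^{1/2},$$

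and $3^{-3/2}+3^{-1/2}<1$. □

Quasirandomness is used only in the next proposition.

PROPOSITION 2.8. *If $G$ is $D$-quasirandom, then $\delta(x_k)\le3^{k/2}D^{-2/k^2}$ for all $k\ge1$.*

PROOF. Fix $k\ge2$ and write $\varepsilon_a=\delta_a(x_k)$. We prove by induction on $a\le k/2$ that

$$\varepsilon_a\le3^{k/2}D^{-1/(2a^2)}.\tag{11}$$

Since $\varepsilon_a=\varepsilon_{k-a}$, this implies the claim. There is nothing to prove if $\varepsilon_a\le D^{-1/2}$, so assume $\varepsilon_a>D^{-1/2}$.

Regard $x_k$ as an operator $T$ from tensors of order $k-a$ to tensors of order $a$. It commutes with $G$. Hence the eigenspace of $TT^*$ for its top eigenvalue $\varepsilon_a^2$ is a representation of $G$. Its dimension is at most

$$\operatorname{tr}(TT^*)/\varepsilon_a^2=|x_k|^2/\varepsilon_a^2<D,$$

so $G$ acts trivially on it. Choose a unit vector $f$ in this eigenspace and let $h=T^*f/\varepsilon_a$. Then $f$ is invariant, $|h|=1$, $f=Th/\varepsilon_a$ and $\langle x_k,f\otimes h\rangle=\varepsilon_a$. Both $f$ and $h$ are symmetric, being contractions of $x_k$.

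If $a=1$, then $\delta(f)=0$ and Lemma 2.7 gives $\varepsilon_1=0$, a contradiction. This settles the first step of the induction.

Let $a\ge2$ and $1\le r\le a/2$. For unit tensors $h_1,h_2$ of orders $r$ and $a-r$,

$$\langle f,h_1\otimes h_2\rangle=\varepsilon_a^{-1}\langle x_k,h_1\otimes(h_2\otimes h)\rangle\le\varepsilon_r/\varepsilon_a.$$

By (9), $\delta(f)\le\max_{r\le a/2}\varepsilon_r/\varepsilon_a$. Lemma 2.7 states that $\varepsilon_a^2\le3^k\delta(f)$. Using the induction hypothesis, we get

$$\varepsilon_a^3\le3^k\max_{r\le a/2}\varepsilon_r\le3^{3k/2}D^{-2/a^2},$$

which implies (11). □

2.4. *Proof of Theorem 2.1.* Write $S=\sum_kQ_k(y_k)$ with $y_k$ symmetric. As $S$ is $1$-Lipschitz, $\sum_kk|y_k|^2\le1$. As $\delta$ is a seminorm and $\sum_j|c_j||v_j|\le1$, Proposition 2.8 gives $\delta(y_k)\le3^{k/2}D^{-2/k^2}$.

Let $K=\lfloor\frac12(\log D)^{1/3}\rfloor$. If $K=0$, the trivial bound $W_2\le2^{1/2}$ is enough. Otherwise, put $P=\sum_{k\le K}Q_k(y_k)$ and $\tau^2=\mathbf EP^2$. Then $\mathbf E(S-P)^2\le1/K$. Lemma 2.6 and hypercontractivity give

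$$\big(\mathbf E\|\nabla^2P\|^4\big)^{1/4}\le K^2\,3^{3K/4}D^{-1/K^2},\qquad\big(\mathbf E|\nabla P|^4\big)^{1/4}\le3^{K/2}.\tag{12}$$

Now let $J=B(1)$, where $B$ is a Brownian motion in $\mathbb R^n$ with filtration $(\mathcal F_t)$. Let $M_t=\mathbf E[P\mid\mathcal F_t]=u(t,B(t))$. By Itô's formula,

$$\langle M\rangle_1=\int_0^1|\nabla u(t,B(t))|^2\,dt.$$

The derivatives $\nabla u$ and $\nabla^2u$ at $(t,B(t))$ are the conditional expectations of $\nabla P$ and $\nabla^2P$ given $\mathcal F_t$. The Gaussian Poincaré inequality, Cauchy–Schwarz and Jensen's inequality therefore give

$$\operatorname{Var}|\nabla u(t,B(t))|^2\le4\,\mathbf E\big[\|\nabla^2u\|^2|\nabla u|^2\big]\le4\big(\mathbf E\|\nabla^2P\|^4\,\mathbf E|\nabla P|^4\big)^{1/2}.$$

We have $\mathbf E\langle M\rangle_1=\tau^2$ and $D^{-1/K^2}\le e^{-8K}$. So (12) yields

$$\mathbf E|\langle M\rangle_1-\tau^2|\le2K^2\,3^{5K/4}e^{-8K}\le1/K.$$

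By the Dambis–Dubins–Schwarz theorem ([26], Chapter V), on an enlarged space $P=W(\langle M\rangle_1)$, where $W$ is a Brownian motion for a filtration in which $\langle M\rangle_1$ is a stopping time. Itô's isometry gives

$$\mathbf E\big(P-W(\tau^2)\big)^2=\mathbf E|\langle M\rangle_1-\tau^2|\le1/K.$$

Finally, $|\tau-(\operatorname{Var}S)^{1/2}|\le K^{-1/2}$. The triangle inequality bounds the distance in the theorem by $3K^{-1/2}$, and $K\ge\frac14(\log D)^{1/3}$. □

**3. The mean-field case.**

3.1. *Statement of the results.* For each $N$, let $\Sigma_N$ be a compact metric space with a finite nonzero measure $\mu_N$. Let $H_N(\sigma)=\langle J,v_\sigma\rangle$, where $\sigma\mapsto v_\sigma\in\mathbb R^{n}$ is continuous and $n=n(N)$ is finite. We assume the following, with $d$ and $L$ independent of $N$ and $\mathcal M=[-1,1]^d$.

(H1) *A compact group $G_N$ acts continuously on $\Sigma_N$ and preserves $\mu_N$ and the covariance of $H_N$. It is $D_N$-quasirandom, and $D_N\to\infty$.*

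(H2) *There is a continuous map $m:\Sigma_N\to\mathcal M$ whose nonempty level sets are the orbits of $G_N$. One can choose a configuration $\sigma(m)$ in each orbit so that*

$$\mathbf EH_N(\sigma(m))^2\le LN,\qquad\mathbf E\big(H_N(\sigma(m))-H_N(\sigma(m'))\big)^2\le LN|m-m'|_1.$$

The inverse temperature $\beta$ may depend on $N$, provided that $\beta\ge\beta_0>0$. This will give access to ground states. Let $B$ be a Brownian motion in $\mathbb R^n$ with $B(1)=J$. For $t\in[0,1]$ and an external field $h\in\mathbb R^d$, set

$$F_N(t)=\frac1\beta\log\int\exp\Big(\beta\big[\langle B(t),v_\sigma\rangle+N\langle h,m(\sigma)\rangle\big]\Big)\mu_N(d\sigma).$$

Let $\rho_t$ be the corresponding Gibbs measure, and put

$$p_N(t,h)=N^{-1}\mathbf EF_N(t),\qquad Y_N(t)=N^{-1/2}\big(F_N(t)-\mathbf EF_N(t)\big).$$

We now decompose along the orbits. We may assume that the $v_\sigma$ span $\mathbb R^n$. Then $gv_\sigma=v_{g\sigma}$ defines an orthogonal action of $G_N$. Put $v(m)=v_{\sigma(m)}$.

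The map $m\mapsto(\mathbf 1_{[-1,m_j]})_{j\le d}$ embeds $\mathcal M$ in a Hilbert space, with squared distances $|m-m'|_1$. By Kirszbraun's theorem, $v$ thus extends to all of $\mathcal M$, with

$$|v(m)-v(m')|^2\le LN|m-m'|_1,\qquad|v(m)|^2\le\kappa N.\tag{13}$$

The free energy of an orbit and its fluctuation are

$$f_N(t,m)=\beta^{-1}F_{\beta v(m)}(B(t)),\qquad X_N(t,m)=N^{-1/2}\big(f_N(t,m)-\mathbf Ef_N(t,m)\big).$$

Let $\pi_N$ be the image of $\mu_N$ under $m$. Define a number $a_N(t,h)$ and a probability measure $\pi_{N,t}$ on $\mathcal M$ by

$$\pi_{N,t}(dm)=\exp\Big(\beta\big[\mathbf Ef_N(t,m)+N\langle h,m\rangle-a_N(t,h)\big]\Big)\pi_N(dm).$$

Both are deterministic. Averaging over $G_N$ in the definition of $F_N(t)$ gives

$$F_N(t)=a_N(t,h)+\frac1\beta\log\int_{\mathcal M}e^{\beta N^{1/2}X_N(t,m)}\,\pi_{N,t}(dm).\tag{14}$$

In the same way, the law of $m(\sigma)$ under $\rho_t$ is proportional to $e^{\beta N^{1/2}X_N(t,\cdot)}\pi_{N,t}$.

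THEOREM 3.1. *Assume* (H1) *and* (H2), *and fix $h$.*

1. *The sequence $(X_N)$ is tight in $C([0,1]\times\mathcal M)$, and all its limit points are centered Gaussian fields.*

2. *Every subsequence has a further subsequence along which $X_N(1,\cdot)$ converges in law to a field $X$, and $\pi_{N,1}$ satisfies a large deviation principle with speed $\beta N^{1/2}$ and a rate function $I$. Along any such subsequence, in law and with all moments,*

$$N^{-1/2}\big(F_N(1)-a_N(1,h)\big)\longrightarrow\Psi:=\max_{m\in\mathcal M}\big(X(m)-I(m)\big).$$

3. *Call $m$ a phase if $I(m)<\infty$. Then $\Psi$ is Gaussian, possibly degenerate, if and only if $X(m)=X(m')$ almost surely for any two phases $m,m'$.*

THEOREM 3.2. *Assume* (H1) *and* (H2), *and let $T\subset[0,1]$ be closed.*

1. *Suppose that there is a continuous map $t\mapsto m_t$ from $T$ to $\mathcal M$ such that, for every $\varepsilon>0$,*

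$$\mathbf P\Big(\rho_t\big(|m(\sigma)-m_t|_\infty\le\varepsilon\big)\ge\tfrac12\ \text{ for all }t\in T\Big)\longrightarrow1.\tag{15}$$

*Then $\mathbf E\sup_{t\in T}|Y_N(t)-X_N(t,m_t)|^2\to0$. In particular, $(Y_N)$ is tight in $C(T)$ and its limit points are Gaussian.*

2. *Suppose that $p_N$ converges to some $p$, uniformly on the product of $T$ with a neighborhood of $h$. If $p(t,\cdot)$ is differentiable at $h$ for all $t\in T$, then* (15) *holds with $m_t=\nabla_hp(t,h)$.*

3. *Without further assumptions, $W_2(Y_N(1),\mathcal N(0,\operatorname{Var}Y_N(1)))$, as a function of $h$, tends to $0$ in Lebesgue measure on bounded sets.*

3.2. *Proof of the limit theorems.*

PROOF OF THEOREM 3.1. STEP 1. Take times $0=t_0<t_1<\dots<t_\ell$. The normalized increments of $B$ form a standard Gaussian vector in $(\mathbb R^n)^\ell$, on which $G_N$ acts diagonally. In these coordinates $f_N(t_j,m)=\beta^{-1}F_{\beta w}$, where

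$$w=\big((t_i-t_{i-1})^{1/2}\,\mathbf 1_{i\le j}\,v(m)\big)_{i\le\ell}.$$

By (13), $|w|^2\le\kappa N$. The vectors attached to $(t,m)$ and $(t',m')$ are at squared distance at most $\kappa N(|t-t'|+|m-m'|_1)$. Thus (4) gives

$$\mathbf E\,e^{\lambda(X_N(t,m)-X_N(t',m'))}\le e^{\kappa\lambda^2(|t-t'|+|m-m'|_1)}.$$

Since $X_N(0,\cdot)=0$, Kolmogorov's criterion shows that

$$\|X_N\|_\infty\text{ and the }\tfrac14\text{-Hölder seminorm of }X_N\text{ have all moments bounded in }N.\tag{16}$$

This proves tightness. By Theorem 2.1, any fixed linear combination of values of $X_N$ is within $\kappa(\log D_N)^{-1/6}$ of a centered Gaussian law. Part 1 follows.

STEP 2. On a compact metric space, every sequence of probability measures has a subsequence satisfying a large deviation principle at a prescribed speed tending to infinity ([13], Lemma 4.1.23). Here $\min I=0$. By Varadhan's lemma, for each $x\in C(\mathcal M)$,

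$$\Lambda_N(x):=\frac1{\beta N^{1/2}}\log\int e^{\beta N^{1/2}x}\,d\pi_{N,1}\longrightarrow\max(x-I).$$

The maps $\Lambda_N$ are $1$-Lipschitz, so the convergence is uniform on compact subsets of $C(\mathcal M)$. Hence $\Lambda_N(X_N(1,\cdot))\to\Psi$ in law. The moments converge by (16), because $|\Lambda_N(x)|\le\|x\|_\infty$. In view of (14), this is part 2.

STEP 3. If all phases give the same variable, then by continuity and separability $X$ is almost surely constant on the set of phases. In that case $\Psi$ equals this common value and is Gaussian.

Conversely, suppose that $\Psi$ is Gaussian. Write $X(m)=\mathcal W(e_m)$ for an isonormal process $\mathcal W$, and let $s$ be the supremum of $|e_m|$ over the phases. Since $\Psi\ge X(m)-I(m)$, a comparison of upper tails gives $\operatorname{Var}\Psi\ge s^2$.

Using a countable dense subset of the graph of $I$, we can write $\Psi$ as an increasing limit in $L^2$ of maxima of finitely many variables $\mathcal W(e_m)-I(m)$. These maxima are $s$-Lipschitz functions of standard Gaussian vectors. So the chaos components $\Psi_k$ of $\Psi$ satisfy

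$$\sum_{k\ge1}k\,\mathbf E\Psi_k^2\le s^2\le\operatorname{Var}\Psi=\sum_{k\ge1}\mathbf E\Psi_k^2.$$

It follows that $\Psi=c+\mathcal W(e)$ for some $c$ and $e$. For a phase $m$, the Gaussian variable $\mathcal W(e_m-e)$ is then bounded above by $c+I(m)$. This forces $e_m=e$. □

PROOF OF THEOREM 3.2. STEP 1. Fix $\varepsilon>0$ and let $A_t=\{m:|m-m_t|_\infty\le\varepsilon\}$. Let $\omega_N$ be the largest value of $|X_N(t,m)-X_N(t,m')|$ over $t\in[0,1]$ and $|m-m'|_\infty\le\varepsilon$. By (16), $\mathbf E\omega_N^2\le\kappa\varepsilon^{1/2}$.

On the event in (15), restricting the integral in (14) to $A_t$ changes $F_N(t)$ by at most $\beta_0^{-1}\log2$. On this event, therefore, for all $t\in T$,

$$\big|N^{-1/2}(F_N(t)-b_N(t))-X_N(t,m_t)\big|\le\omega_N+\kappa N^{-1/2},\tag{17}$$

where $b_N(t)=a_N(t,h)+\beta^{-1}\log\pi_{N,t}(A_t)$ is deterministic.

The process $U_N(t)=Y_N(t)-X_N(t,m_t)$ is centered. By (14) and (16), $\sup_T|U_N|$ is bounded in $L^4$. Let $U_N'$ be an independent copy. By Jensen's inequality,

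$$\mathbf E\sup_T|U_N|^2\le\mathbf E\sup_T|U_N-U_N'|^2.$$

We apply (17) where both copies satisfy the event in (15), and Cauchy–Schwarz on the complement. The upper limit of the right-hand side is then at most $\kappa\varepsilon^{1/2}$. Letting $\varepsilon\to0$ proves the convergence in part 1. Its last assertion follows from Theorem 3.1.

STEP 2. The function $p$ is continuous, and convex in $h$. Its one-sided derivatives in $h_j$ are respectively upper and lower semicontinuous in $t$, and they coincide. So $m_t$ is continuous. Fix $\varepsilon>0$. By Dini's theorem there is $\lambda>0$ such that, for all $t\in T$ and $j\le d$,

$$p(t,h\pm\lambda e_j)-p(t,h)\mp\lambda m_{t,j}\le\lambda\varepsilon/4,$$

where $(e_j)$ is the canonical basis. By (14) and (16), $|a_N-Np_N|\le\kappa N^{1/2}$ uniformly in $t$ and $h$. For large $N$ and all $t\in T$, the exponential Chebyshev inequality now gives

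$$\pi_{N,t}\big(\pm(m_j-m_{t,j})>\varepsilon\big)\le e^{\beta[a_N(t,h\pm\lambda e_j)-a_N(t,h)\mp N\lambda m_{t,j}-N\lambda\varepsilon]}\le e^{-\beta N\lambda\varepsilon/2}.$$

Consequently,

$$\rho_t\big(m(\sigma)\notin A_t\big)\le2d\,\exp\Big(\beta\big[2N^{1/2}\|X_N\|_\infty-N\lambda\varepsilon/2\big]\Big),$$

and (15) follows from (16).

STEP 3. Multiplying $\mu_N$ by a constant, we may assume $p_N(1,0)=0$. The functions $p_N(1,\cdot)$ are convex and uniformly Lipschitz. So every subsequence has a further subsequence along which they converge locally uniformly. The limit is differentiable almost everywhere.

At each point of differentiability, parts 1 and 2 with $T=\{1\}$ and Theorem 2.1 show that the distance in part 3 tends to $0$ along this subsequence. Convergence in measure follows. □

3.3. *Examples.* Split the $N$ sites into a fixed number of species $I_s$, with $N_s=|I_s|$ and $\min_sN_s\to\infty$.

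*Finitely valued spins.* Let the spins of species $s$ take values in a finite set $\mathcal A_s$. Take these sets disjoint, with union $\mathcal A$. For $a,b\in\mathcal A$, put

$$m_a(\sigma)=\frac1N\#\{i:\sigma_i=a\},\qquad R_{ab}(\sigma,\sigma')=\frac1N\#\{i:\sigma_i=a,\ \sigma_i'=b\}.$$

Let $H_N$ be any centered Gaussian field with covariance $N\xi_N(R)$, where the $\xi_N$ are uniformly bounded and uniformly Lipschitz. Let $\mu_N(\{\sigma\})$ be any function of $m(\sigma)$.

Take for $G_N$ the product of the alternating groups of the $I_s$. Then (H1) holds, and the orbits are the level sets of $m$ as soon as $N_s>|\mathcal A_s|$ for all $s$. Let $\sigma(m)$ list the values in a fixed order within each species. Then $\sigma(m)$ and $\sigma(m')$ differ at no more than $|\mathcal A|N|m-m'|_1$ sites, which gives (H2).

This class contains the Potts and Ghatak–Sherrington models and all multi-species Ising models, with arbitrary mean-field ferromagnetic terms. For Ising spins we use the equivalent parameter $m_s=N^{-1}\sum_{i\in I_s}\sigma_i$, and we write $R_s=N^{-1}\sum_{i\in I_s}\sigma_i\sigma_i'$.

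*Spherical spins.* Let $(\sigma_i)_{i\in I_s}$ lie on the sphere of radius $N_s^{1/2}$, with $m_s$ and $R_s$ as just defined. Let the covariance be $N\xi((R_s)_s)$, where $\xi$ is a polynomial with nonnegative coefficients. Let $\mu_N$ have a density depending only on $m$.

Take $G_N=\prod_sSO(N_s-1)$, the rotations which fix the constant vector of each species. Choose $\sigma(m)$ in a fixed half great circle joining the two constant configurations of each species. For $\theta,\theta'\in[0,\pi]$ we have $1-\cos(\theta-\theta')\le|\cos\theta-\cos\theta'|$. Hence $|R_s(\sigma(m),\sigma(m'))-N_s/N|\le|m_s-m_s'|$, and (H1) and (H2) hold.

Theorems 3.1 and 3.2 thus apply to both classes. We finish with three statements for Ising spins, in which the lower bound on the variance or the coexistence of phases can be checked.

In the rest of the paper, $N_s/N\to\lambda_s>0$ and the covariance is $N\xi((R_s)_s)$. Here $\xi$ is a nonzero, everywhere convergent power series with nonnegative coefficients and $\xi(0)=0$. It need not be convex. Unless stated otherwise, $\mu_N$ is the counting measure.

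We fix $\beta\in(0,\infty]$ and write $F_N=F_N(1)$. For $\beta=\infty$, $F_N$ denotes the maximum of the energy. In the proofs we replace $\beta=\infty$ by $\beta=N$, which changes $F_N$ by at most $\log2$.

By [4], Theorem 1.1, $N^{-1}\mathbf EF_N$ has a limit $p(h)$ for every $\beta<\infty$ and every $h$. The same is true for $\beta=\infty$, since $F_N/N$ is within $\beta^{-1}\log2$ of its value at zero temperature. The function $p$ is convex, and the convergence is locally uniform.

COROLLARY 3.3. *Let $\beta\in(0,\infty]$, and assume one of the following conditions.*

(a) *All $h_s$ are nonzero and $p$ is differentiable at $h$. This holds for almost every $h$.*

(b) *$h=0$ and $\xi$ has a nonzero linear term, that is, there is a Gaussian random field.*

*Then $\kappa^{-1}N\le\operatorname{Var}F_N\le\kappa N$ for large $N$, and*

$$\frac{F_N-\mathbf EF_N}{(\operatorname{Var}F_N)^{1/2}}\xrightarrow{(\mathcal L)}\mathcal N(0,1).$$

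PROOF. In case (a), (15) holds for $T=\{1\}$ with $m_*=\nabla p(h)$, by Theorem 3.2. In case (b), every spin flip preserves the law of the model. So $\mathbf E\rho_1$ is uniform, and (15) holds with $m_*=0$. The upper bound on the variance is the Poincaré inequality. By Theorem 3.2, only the lower bound remains to be proved.

Fix a site $i$. Let $Z_\pm$ be the partition function restricted to $\sigma_i=\pm1$, with the field at $i$ removed. In case (b), this field is the term $\theta\eta_i\sigma_i$ of $H_N$, where $\theta>0$, $\eta_i$ is standard Gaussian and independent of the rest, and $i$ is taken in a species with a linear term. Put $\zeta=(2\beta)^{-1}\log(Z_+/Z_-)$.

The flip of $\sigma_i$ preserves the covariance of the remaining Hamiltonian. It therefore splits the Gaussian vector into independent even and odd parts. The odd part of the Hamiltonian has variance at most $\kappa$, because $\xi$ is Lipschitz. Given the even part, $\zeta$ is thus an odd, $\kappa$-Lipschitz function of a standard Gaussian vector. So $\zeta$ is symmetric, and Gaussian isoperimetry bounds $\mathbf P(|\zeta|\le x/2)$ below, uniformly in $N$, for each $x>0$. Since $\tanh\beta(x+\zeta)+\tanh\beta(x-\zeta)\ge0$, we get

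$$\mathbf E\tanh\beta(x+\zeta)\ge\tanh(\beta_0x/2)\,\mathbf P(|\zeta|\le x/2)\ge c(x)>0.\tag{18}$$

In case (b), $\varphi(y)=\mathbf E[F_N\mid\eta_i=y]$ is even and convex, and $\varphi'(y)=\theta\,\mathbf E\tanh\beta(\theta y+\zeta)$. By (18), $\varphi(2)-\varphi(1)\ge\theta c(\theta)$. So $\operatorname{Var}\varphi(\eta_i)\ge\kappa^{-1}$. These projections of $F_N$ are orthogonal for different $i$, whence $\operatorname{Var}F_N\ge\kappa^{-1}N$.

In case (a), the Gibbs mean of $\sigma_i$ is $\tanh\beta(h_s+\zeta)$ for $i\in I_s$. By convexity, $m_*$ is the limit of the mean of $m(\sigma)$ under $\mathbf E\rho_1$. By (18), no coordinate of $m_*$ vanishes.

For uniform $g\in G_N$, the overlap $R_s(\sigma(m),g\sigma(m'))$ has mean $m_sm_s'N/N_s$ and variance $O(1/N)$. Using (13) to approximate by attainable values, we obtain, whenever $|m_s|,|m_s'|\le\lambda_s$ for all $s$,

$$N^{-1}\langle\Pi v(m),\Pi v(m')\rangle\longrightarrow\xi\big((m_sm_s'/\lambda_s)_s\big).\tag{19}$$

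Theorem 3.2, (5) with $w=0$, and (19) give

$$\liminf_N N^{-1}\operatorname{Var}F_N=\liminf_N\operatorname{Var}X_N(1,m_*)\ge\xi\big((m_{*,s}^2/\lambda_s)_s\big)>0.\qquad\square$$

With one species there is no exceptional field, and we obtain a statement on the whole Brownian path of [11] at every temperature.

COROLLARY 3.4. *For one species, every $\beta<\infty$ and every $h$, the sequence $(Y_N)$ is tight in $C[0,1]$ and its limit points are Gaussian processes.*

PROOF. By the Parisi formula [25], $p_N(t,h)$ converges to an infimum of functions of $h$ whose second derivatives lie in $[0,\beta]$; see [2]. The limit is thus convex and semiconcave in $h$, hence differentiable. Gaussian integration by parts gives $|\partial_tp_N|\le\beta\xi(1)$, so the convergence is locally uniform. We conclude by Theorem 3.2 with $T=[0,1]$. □

The last example shows that the maximum in Theorem 3.1 is needed. It should be compared with the Gaussian limit found in [14] for even $\xi$.

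COROLLARY 3.5. *Take one species, $h=0$ and $\beta\in(0,\infty]$, and assume that $\xi$ has a nonzero odd term. Add the ferromagnetic term $\chi Nm(\sigma)^2/2$ to the Hamiltonian. If $\chi$ is large enough, no limit point of $N^{-1/2}(F_N-\mathbf EF_N)$ is Gaussian.*

PROOF. We include the new term in $\mu_N$ and work along a subsequence as in Theorem 3.1. For attainable $m$, we have $0\le\mathbf Ef_N(1,m)\le\mathbf E\max H_N\le\kappa N$, with $\kappa$ independent of $\chi$. Comparing with $m=1$ gives

$$\pi_{N,1}(|m|\le1/2)\le2^Ne^{\beta N(\kappa-3\chi/8)}.$$

For large $\chi$, it follows that $I=\infty$ on $(-1/2,1/2)$.

The global flip preserves the law of the model, so $\pi_{N,1}$ and $I$ are even. Hence there are two phases $m$ and $-m$ with $m\ne0$. By (5) and (19),

$$\operatorname{Var}\big(X(m)-X(-m)\big)\ge2\xi(m^2)-2\xi(-m^2)>0.$$

Part 3 of Theorem 3.1 shows that $\Psi$ is not Gaussian. □
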